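\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\dz}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\newenvironment{cpf}{\begin{trivlist}\item[]{\em Proof of claim.}}
  {\hfill$\diamond$\end{trivlist}}

\title{Min-max Quadratic Programming with One Integer Variable is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Min-max mixed-integer quadratic programming} asks for a decision that
minimizes the worst value of one quadratic function, where both the decision and
the adversary's reply are subject to linear and integrality constraints. Without
the adversary, the decision version is in NP by a theorem of Del Pia, Dey and
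Molinaro. We prove that with the adversary it is undecidable, even if the whole
problem has a single integer variable and the adversary chooses a point in a
polygon. The polygon depends on the decision, which ranges over an unbounded
polyhedron. One integer variable and two adversarial variables are both the least
possible. For a function that is concave in the reply, and replies confined to a
polytope, we show that solutions of polynomial size exist if the reply is purely
continuous or purely integer, while the mixed case is again undecidable.
\end{abstract}

\section{Introduction}

\emph{Min-max mixed-integer quadratic programming (min-max MIQP)} is the problem
\begin{equation}\label{eq:minmax}
 \inf\{V(x): x\in X,\ Y(x)\ne\emptyset\},\qquad
 V(x):=\sup\{Q(x,y): y\in Y(x)\},
\end{equation}
where $Q$ is a polynomial of degree at most two,
\[
 X=\{x\in\Z^p\times\R^{n-p}: Ax\le b\},\qquad
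 Y(x)=\{y\in\Z^r\times\R^{k-r}: By\le Cx+d\},
\]
and all data are rational. We call $x$ the \emph{outer} and $y$ the \emph{inner}
variables. The decision version asks whether the following set is non-empty:
\[
 \F:=\{x\in X:\ Y(x)\neq\emptyset,\ \ Q(x,y)\le 0\ \text{ for all }y\in Y(x)\}.
\]
An instance is \emph{inner-bounded} if $By\le 0$ implies $y=0$. Every $Y(x)$ is
then compact.

For $k=0$ this is mixed-integer quadratic programming. Del Pia, Dey and
Molinaro~\cite{DDM} proved that a feasible instance then has a solution of
polynomial size. Their theorem combines the corresponding facts for continuous
quadratic programs~\cite{Vav} and for integer linear programs. Programs with a
single quadratic inequality also arise in the study of problems with two levels,
such as bilevel pricing~\cite{SC} and robust optimization with
decision-dependent uncertainty~\cite{PKGH}. If the theorem extended
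to~\eqref{eq:minmax}, it would place min-max MIQP in the polynomial hierarchy.
We show that no such extension exists, with any computable bound on the size.

\subsection{Statement of results and discussion}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $E$ be a recursively enumerable set of positive integers. There is an
inner-bounded instance of~\eqref{eq:minmax} with $p=0$, $k=2$ and $r=1$ such that
$Y(x)\neq\emptyset$ and $V(x)\ge0$ for all $x\in X$, and for every positive
integer $N$:
\begin{enumerate}
\item if $N\in E$, then $V(x)=0$ for some $x\in X$ with $x_1=N$;
\item if $N\notin E$, then $V(x)>1$ for all $x\in X$ with $x_1=N$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Min-max MIQP is undecidable for inner-bounded instances with continuous outer
variables and inner variables in $\Z\times\R$. On these instances no algorithm
approximates a finite optimal value within an additive constant, and no
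computable function of the instance bounds the least norm of a point of a
non-empty $\F$.
\end{corollary}

\begin{proof}
Take $E$ undecidable and add the equation $x_1=N$ to the instance of
Theorem~\ref{thm:main}. This proves the first statement. The second follows by
scaling $Q$, since the value is infinite only when $X$ is empty, which can be
tested. A bound on $\|x\|$ would leave finitely many values for the integer
variable, so Tarski's algorithm~\cite{Tar} would decide whether $N\in E$.
\end{proof}

In Theorem~\ref{thm:main} the set $Y(x)$ depends on $x$, and $Q$ is not concave
in $y$. With more inner variables either feature can be removed. For these two
variants we do not claim a gap in the optimal value.

\begin{theorem}\label{thm:variants}
For every recursively enumerable set $E$ of positive integers, there is an
instance with $\{x_1:x\in\F\}=E$ of each of the following kinds:
\begin{itemize}
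\item[$(a)$] $p=0$, $r=1$ and $C=0$ (the set $Y(x)$ is fixed, but unbounded);
\item[$(b)$] $p=0$, the instance is inner-bounded, and $Q$ is affine in $x$ and
in $y$ separately (there are several inner variables of each type).
\end{itemize}
\end{theorem}

The next theorem gives cases to which the result of~\cite{DDM} does extend. By
\emph{complexity} we mean binary encoding length.

\begin{theorem}\label{thm:positive}
Consider inner-bounded instances that satisfy one of these conditions:
\begin{itemize}
\item[$(a)$] $k=1$;
\item[$(b)$] $Q$ is concave in $y$, and $r=0$;
\item[$(c)$] $Q$ is concave in $y$, and $r=k$ or $p=n$.
\end{itemize}
If $\F\ne\emptyset$, then $\F$ contains a rational point whose complexity is
polynomial in that of the instance. The decision version is in NP under $(a)$
or $(b)$, and in $\Sigma_2^p$ under $(c)$.
\end{theorem}

We now explain in what sense the lower bounds are tight, and compare them with
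earlier work.

\begin{enumerate}
\item \emph{The number of variables.} By Theorem~\ref{thm:positive}$(a)$, the
polygon in Theorem~\ref{thm:main} cannot be replaced by an interval. Without
integer variables the problem is decidable~\cite{Tar}. It is also decidable if
the only integer variable is an outer one: after relaxing integrality, the
feasible values of that variable form a computable semialgebraic subset of
$\R$, which can be tested for an integer point.

\item \emph{Curvature.} In our proof of Theorem~\ref{thm:main} the Hessian of $Q$
in $y$ has rank one. Its positive eigenvalue is necessary. Indeed, take an
inner-bounded instance with $p=0$, $r=1$ and $Q$ concave in $y$. Let $\psi_x(t)$
be the inner optimum when $y_1$ is fixed to the real number $t$, with value
$-\infty$ if this is infeasible. Since $\psi_x$ is concave, $\F\neq\emptyset$
exactly when the semialgebraic set
\[
 \{t:\ \exists x\in X,\ -\infty<\psi_x(t)\le0,\ \psi_x(t\pm1)\le\psi_x(t)\}
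\]
contains an integer, and this is decidable.

\item \emph{Mixing the two types of variables.} For inner-bounded instances with
$Q$ concave in $y$, Theorems~\ref{thm:variants}$(b)$ and~\ref{thm:positive}
settle every combination of variable types. The problem is undecidable when
continuous outer variables and both types of inner variables are allowed, and it
has small solutions otherwise. So the passage from the two pure cases to the
mixed case, which succeeds in~\cite{DDM}, fails at the second level.

\item \emph{Earlier work.} Jeroslow~\cite{Jer} derived the undecidability of
integer programming with many quadratic constraints from Hilbert's tenth problem;
see also~\cite{Kop}. The example in~\cite{DDM} uses 3424 quadratic inequalities
and 58 integer variables. Reductions of this kind spend an integer variable on
each Diophantine unknown, and nine unknowns suffice~\cite{Jon}. Undecidable
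prefixes with universal quantifiers are known for polynomial equations in several
integer variables~\cite{Sun}. In contrast, linear bilevel programs with a
continuous leader and a fixed number of integer follower variables can be solved
in polynomial time~\cite{KQR}. It is easy to see that one universally quantified
integer can test the integrality of many reals when many nonlinear conditions are
allowed. The point of Theorem~\ref{thm:main} is that one quadratic inequality
over a convex polygon can perform all these tests, together with all the
multiplications. We know of no earlier result of this form.
\end{enumerate}

Section~2 contains the tools that we use. Theorems~\ref{thm:main},
\ref{thm:variants} and~\ref{thm:positive} are proved in Sections~3, 4 and~5.

\section{Preliminaries}

\subsection{Notation}

We write $\dz{t}$ for the distance from $t\in\R$ to the nearest integer, and
$\|\cdot\|$ for the Euclidean norm. The \emph{denominator} of a rational vector
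$w$ is the least positive integer $D$ with $Dw$ integral. An object is
\emph{small} if its complexity is bounded by a fixed polynomial in the
complexity of the data under discussion.

\subsection{Diophantine feasibility is undecidable}

We use the theorem of Davis, Putnam, Robinson and Matiyasevich in a standard
normal form, which goes back to Skolem.

\begin{proposition}\label{prop:dprm}
For every recursively enumerable set $E$ of positive integers there is a finite
system $\Sigma$ in unknowns $u_1,\dots,u_m$, with equations of the forms
\[
 u_g=1,\qquad u_g+u_h=u_l,\qquad u_g^2=u_h,
\]
such that $N\in E$ if and only if $\Sigma$ has a solution in positive integers
with $u_1=N$.
\end{proposition}

\begin{proof}
By~\cite{Mat}, $E$ is the projection of the positive integer solutions of a
polynomial equation. Rearrange it so that both sides are nonzero polynomials with
positive coefficients. Evaluate them by sums and products, with a new unknown for
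each intermediate value. Finally, express each product $w=uv$ through
$(u+v)^2=u^2+v^2+w+w$.
\end{proof}

\subsection{One quadratic inequality has small solutions}

This subsection is needed only for Theorem~\ref{thm:positive}.

\begin{theorem}[Del Pia, Dey and Molinaro~\cite{DDM}]\label{thm:ddm}
If a rational system of non-strict linear inequalities and one non-strict
quadratic inequality has a mixed-integer solution, then it has a small one.
\end{theorem}

We need to allow strict linear inequalities, and exponentially many of them. The
following lemma adapts the stationarity argument of Vavasis~\cite{Vav}.

\begin{lemma}[Bounded denominators]\label{lem:den}
Let $\bar w$ minimize $f(w)=w^\top Hw+c^\top w$ over the polytope
$P=\{w\in\R^k:Bw\le b\}$, where $H$ is symmetric and all data are integral. Then
some minimizer $w'$ has the same tight inequalities as $\bar w$ and a denominator
whose complexity is polynomial in that of $B$ and $H$ alone.
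\end{lemma}

\begin{proof}
Let $B_Iw\le b_I$ be the inequalities tight at $\bar w$, and let the columns of a
small integral matrix $U$ span $\ker B_I$. Then $\bar w$ lies in
\[
 P'=\{w\in P:\ B_Iw=b_I,\ U^\top(2Hw+c)=0\}.
\]
For $w\in P'$ we have
$f(w)-f(\bar w)=\frac12(\nabla f(w)+\nabla f(\bar w))^\top(w-\bar w)=0$. By
Cramer's rule, the denominator of a vertex of $P'$ divides a subdeterminant of a
matrix that does not involve $b$ or $c$. Write $\bar w$ as a convex combination,
with positive weights, of at most $k+1$ vertices of $P'$, and let $w'$ be the
average of these vertices.
\end{proof}

\begin{proposition}\label{prop:strict}
Consider a system of one quadratic inequality $Q\le0$ and finitely many linear
inequalities, strict or not. Let $\phi$ bound the number of variables and the
complexity of each single inequality. If the system has a mixed-integer solution,
then it has one of complexity polynomial in $\phi$.
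\end{proposition}

\begin{proof}
Relaxing the strict inequalities gives a polyhedron generated by points and rays
of complexity polynomial in $\phi$~\cite[Theorem~10.2]{Sch}. By
Carath\'eodory's theorem, a given solution is a combination with positive weights
of at most $2\phi+1$ generators, where the weights of the points sum to one.
Every such combination of the same generators satisfies all the linear
inequalities, including the strict ones. Taking the weights as new continuous
variables, we may therefore assume that the whole system has complexity
polynomial in $\phi$. Add an integer variable that bounds the absolute values of
the continuous ones, and scale the data to be integral.

Let $(\bar z,\bar w)$ be a solution with integer part $\bar z$. Let $P$ be the
polytope obtained by fixing $\bar z$ and relaxing the strict inequalities.
Lemma~\ref{lem:den}, applied on $P$ to $Q(\bar z,\cdot)$ or to the zero function,
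gives a small bound $D$ on denominators that does not depend on $\bar z$.

Suppose that $\bar w$ minimizes $Q(\bar z,\cdot)$ over $P$. Then the lemma gives
a solution with slack at least $1/D$ in every strict inequality, and we apply
Theorem~\ref{thm:ddm} to the system tightened by this amount.

Otherwise the minimum is negative. The lemma gives $w'\in P$ with
$Q(\bar z,w')\le-1/D^2$, and $w''\in P$ with slack at least $1/D$ in every strict
inequality. By Theorem~\ref{thm:ddm}, these conditions on the triple
$(\bar z,w',w'')$ have a small solution $(z,w',w'')$. Then
$(z,w'+\delta(w''-w'))$ solves the original system for a suitable $\delta>0$ of
polynomial complexity.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

In this section the inner variables are written $(y,z)\in\Z\times\R$. The
quadratic inequality says that $(y,z)$ lies on or above a parabola. The polygon
has corners that stick out below the parabola, and each of them has to fit
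between two consecutive lines $y\in\Z$. A corner of width exactly one fits only
if its position is an integer. We use two corners for each unknown, tilted in
opposite directions. An error of either sign in the outer variables then makes
some corner too wide.

\paragraph{The outer variables.}
Let $\Sigma$ be given by Proposition~\ref{prop:dprm}. The outer variables are
$a_g,s_g,t_g$ for $g=1,\dots,m$, and $M$, with $x_1=a_1$. The polyhedron $X$ is
defined by
\[
 M\ge8,\qquad 1\le a_g\le M/4,\qquad 0\le s_g\le1,\qquad 0\le t_g\le M/4,
\]
by the linear equations of $\Sigma$ written in the variables $a_g$, and by
$t_g=s_h$ for each equation $u_g^2=u_h$ of $\Sigma$. The intended values are
$s_g=a_g/M$ and $t_g=a_g^2/M$. Put $a_0=s_0=t_0=0$, and for $g=0,\dots,m$ define
\[
 \alpha_g=a_g^2-Mt_g,\qquad \beta_g=a_g-Ms_g,\qquad
 \rho=\frac1{m+1}\sum_{g=0}^m\alpha_g .
\]
On $X$ we have $|\alpha_g|\le M^2/4$ and $|\beta_g|\le M$.

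\paragraph{The polygon.}
The corners are indexed by $i=0,\dots,2m+1$. Whenever $i$ and $g$ appear
together, $g=\lfloor i/2\rfloor$. Let $\kappa_i=12i+1$, and let
$(\lambda_i,\mu_i)$ be $(7,9)$ for even $i$ and $(9,7)$ for odd $i$. Define
\[
 \pi_i=a_g+\kappa_iM,\qquad S_i=s_g+\kappa_i,\qquad
 T_i=t_g+2\kappa_ia_g+\kappa_i^2M,
\]
so that $\pi_i-MS_i=\beta_g$ and $\pi_i^2-MT_i=\alpha_g$. The functions
\begin{align*}
 L_i&=T_i-S_i+(2\kappa_i-\lambda_i)(y-\pi_i),\\
 R_i&=T_i+S_i+(2\kappa_i+\mu_i)(y-\pi_i-1)
\end{align*}
are affine in $(x,y)$. Let $Y(x)$ be the set of $(y,z)\in\Z\times\R$ with
\begin{equation}\label{eq:polygon}
 0\le y\le(\kappa_{2m+1}+1)M,\qquad z\le KM,\qquad
 z\ge L_i,\quad z\ge R_i\quad\text{for all }i.
\end{equation}
Here $K$ is an integer such that $L_i,R_i\le KM$ for all $x\in X$ and all $y$ in
the stated range. It exists because $1$, $y$ and all outer variables are bounded
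by constant multiples of $M$. Thus $Y(x)\ne\emptyset$, and the instance is
inner-bounded.

\paragraph{The quadratic function.}
Let
\[
 Q=y(y-1)-Mz-\rho .
\]
We will multiply $Q$ by a constant at the end. Put $w_i=y-\pi_i$ and
$v_i=1-w_i$. Expanding gives
\begin{align*}
 F_i(y)&:=y(y-1)-ML_i=\alpha_g-\beta_g+w_iU_i,
   &U_i&:=w_i+\lambda_iM+2a_g-1,\\
 G_i(y)&:=y(y-1)-MR_i=\alpha_g+\beta_g+v_iW_i,
   &W_i&:=v_i+\mu_iM-2a_g-1.
\end{align*}
The adversary takes $z$ as low as possible. Hence
\[
 V(x)=\max_y h(y)-\rho,\qquad h(y):=\min_i\min\{F_i(y),G_i(y)\},
\]
where $y$ runs over the integers in the range given in~\eqref{eq:polygon}.

We first check that the corners do not interfere with each other.

\begin{claim}\label{cl:local}
Let $x\in X$ and $\pi_i-1\le y\le\pi_i+2$. Then $y$ lies in the range given
in~\eqref{eq:polygon},
\begin{equation}\label{eq:slopes}
 |U_i-\lambda_iM|\le\tfrac34M,\qquad |W_i-\mu_iM|\le\tfrac34M,
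\end{equation}
and $h(y)=\min\{F_i(y),G_i(y)\}$.
\end{claim}

\begin{cpf}
The first assertion follows from $M\le\pi_i\le(\kappa_{2m+1}+\frac14)M$ and
$M\ge 8$. Since $w_i,v_i\in[-1,2]$, both left-hand sides in~\eqref{eq:slopes} are
at most $M/2+2\le\frac34M$. In particular,
\[
 F_i(y),\,G_i(y)\le M^2/4+M+20M\le3M^2 .
\]
For $j\ne i$ we have $|\pi_j-\pi_i|\ge12M-M/4$, so $|w_j|,|v_j|\ge11M$. The
differences $U_j-w_j$ and $W_j-v_j$ lie in $[0,10M]$. Therefore $w_jU_j$ and
$v_jW_j$ are at least $11M^2$, and $F_j(y),G_j(y)\ge10M^2$.
\end{cpf}

Next we show how the adversary profits from an error.

\begin{claim}\label{cl:profit}
For every $x\in X$,
\begin{align}
 V(x)&\ge\alpha_g-\rho+|\beta_g|/32 &&(g=0,\dots,m),\label{eq:beta}\\
 V(x)&\ge\alpha_g-\rho-|\beta_g|+6M\dz{\pi_i} &&(i=0,\dots,2m+1).\label{eq:int}
\end{align}
\end{claim}

\begin{cpf}
Let $\delta=\beta_g/(8M)$, so $|\delta|\le\frac18$. Take $i=2g$ if $\delta\le0$,
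and $i=2g+1$ otherwise. Choose an integer $y$ with $\delta\le w_i\le1+\delta$.
Then $v_i\ge-\delta$, and Claim~\ref{cl:local} applies. As $U_i,W_i>0$,
\[
 F_i(y)-\alpha_g\ge\delta(U_i-8M),\qquad G_i(y)-\alpha_g\ge\delta(8M-W_i).
\]
By~\eqref{eq:slopes}, both expressions in parentheses are at most $-M/4$ for even
$i$, and at least $M/4$ for odd $i$. So both right-hand sides are at least
$|\delta|M/4=|\beta_g|/32$. This proves~\eqref{eq:beta}.

For~\eqref{eq:int}, take $y=\lceil\pi_i\rceil$. Then $w_i,v_i\ge\dz{\pi_i}$, and
$U_i,W_i\ge6M$ by~\eqref{eq:slopes}.
\end{cpf}

Some $\alpha_g$ is at least the average $\rho$, so~\eqref{eq:beta} gives
$V\ge0$ on $X$. Let $\varepsilon=1/(200(m+1)^2)$.

\paragraph{Case 1: $N\in E$.}
Let $u$ be a positive integer solution of $\Sigma$ with $u_1=N$. Choose an
integer $M\ge\max\{8,4u_1,\dots,4u_m\}$, and set $a_g=u_g$, $s_g=u_g/M$ and
$t_g=u_g^2/M$. This is a point of $X$ at which all $\alpha_g$, all $\beta_g$ and
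$\rho$ vanish, and all $\pi_i$ are integers.

Let $y$ be an integer in the range given in~\eqref{eq:polygon}. If $y\le\pi_0$,
then $w_0\in[-M,0]$. If $y\ge\pi_{2m+1}+1$, then $v_{2m+1}\in[-M,0]$. Otherwise
$\pi_i+1\le y\le\pi_{i+1}$ for some $i$. In that case $v_i$ and $w_{i+1}$ are
non-positive, and their sum is $\pi_i+1-\pi_{i+1}\ge-\frac{49}4M$. So in every
case some $w_j$ or $v_j$ lies in $[-\frac{25}4M,0]$. The corresponding factor
$U_j$ or $W_j$ is at least
\[
 -\tfrac{25}4M+7M-\tfrac12M-1=\tfrac14M-1>0 .
\]
Hence $h(y)\le0$. It follows that $V(x)=0$.

\paragraph{Case 2: $N\notin E$.}
Suppose that $V(x)\le\varepsilon$ for some $x\in X$ with $a_1=N$. Put
$\eta=(m+1)\varepsilon$. By~\eqref{eq:beta}, each of the $m+1$ numbers
$\alpha_g-\rho$ is at most $\varepsilon$. They sum to zero, so each is at least
$-m\varepsilon$. Using $\alpha_0=0$, then~\eqref{eq:beta}, and
then~\eqref{eq:int}, we obtain
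\[
 |\alpha_g|\le\eta,\qquad|\beta_g|\le32\eta,\qquad\dz{\pi_i}\le6\eta/M .
\]
Since $\pi_0=M$, we have $a_g=\pi_{2g}-(24g+1)\pi_0$. Therefore
\[
 \dz{a_g}\le\theta/M,\qquad\text{where }\theta:=144(m+1)\eta=0.72 .
\]

Let $u_g$ be the integer nearest to $a_g$. Then $u_g\ge1$ and $u_1=N$. Each
linear equation of $\Sigma$ holds at $u$ with error at most $3\theta/M<1$, and
hence exactly. For an equation $u_g^2=u_h$ of $\Sigma$, the constraint $t_g=s_h$
gives $a_g^2-a_h=\alpha_g-\beta_h$. Thus
\[
 |u_g^2-u_h|\le33\eta+\frac\theta M\Bigl(\frac M2+1\Bigr)+\frac\theta M
 \le\frac{33}{200}+\theta<1 .
\]
So $u$ solves $\Sigma$, which contradicts $N\notin E$. Hence $V(x)>\varepsilon$
for all $x\in X$ with $x_1=N$.

Replacing $Q$ by $Q/\varepsilon$ gives the instance required by the theorem.
\qed

\section{Proof of Theorem~\ref{thm:variants}}

Let $\Sigma$ be given by Proposition~\ref{prop:dprm}. In both parts the outer
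variables include $a_1,\dots,a_m\ge1$, with $x_1=a_1$. We show that the vectors
$a$ that occur in $\F$ are exactly the positive integer solutions of $\Sigma$.

\paragraph{Part $(a)$: a fixed inner set.}
The adversary has one block of variables for each condition to be tested. A
penalty on products, in the spirit of Motzkin and Straus~\cite{MS}, makes it
unprofitable to combine blocks.

There are no further outer variables or constraints. Let
$\xi=(1,a_1+\frac12,\dots,a_m+\frac12)$, with coordinates numbered $0,\dots,m$.
Write each equation of $\Sigma$ as $\xi^\top F\xi=0$, where $F$ is a rational
symmetric matrix of spectral norm at most $\frac12$. Let $F_{m+1},\dots,F_J$ list
these matrices and their negatives. Let
$F_1=\dots=F_m=\operatorname{diag}(\frac14,0,\dots,0)$, and put $H_j=I+F_j$.

The inner variables are $v^1,\dots,v^J\in\R_+^{m+1}$ and $y\in\Z$, subject to
$y=\sum_{g=1}^mv^g_g$. Let $\sigma_j$ be the sum of the coordinates of $v^j$, and
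define
\[
 f_j=2\xi^\top H_jv^j-(v^j)^\top H_jv^j,\qquad
 Q=\sum_{j=1}^Jf_j-\|\xi\|^2-12J\sum_{i<j}\sigma_i\sigma_j .
\]
Then $f_j\le3\|\xi\|\sigma_j$, and
\begin{equation}\label{eq:block}
 f_j-\|\xi\|^2=\xi^\top F_j\xi-(v^j-\xi)^\top H_j(v^j-\xi).
\end{equation}

Suppose that $a\in\F$, and consider replies in which only the block $v^j$ is
nonzero. For $j>m$, the reply $v^j=\xi$ gives $\xi^\top F_j\xi\le0$. Hence $a$
satisfies $\Sigma$. For $j\le m$, let $v^j$ be $\xi$ with coordinate $j$ rounded
to a nearest integer. This gives $\frac14-\dz{\xi_j}^2\le0$, so $a_j\in\Z$.

Conversely, let $a$ be a positive integer solution of $\Sigma$, and take any
reply. Let $j$ maximize $\sigma_j$, and put $\sigma'=\sum_{i\ne j}\sigma_i$. If
$\sigma_j\le\|\xi\|/(3J)$, then $\sum_if_i\le\|\xi\|^2$ and $Q\le0$. Otherwise
the penalty is at least $4\|\xi\|\sigma'$. We check that~\eqref{eq:block} is at
most $\sigma'$. For $j>m$ it is non-positive. For $j\le m$, the number $v^j_j$ is
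within $\sigma'$ of the integer $y$, so
$\delta:=|v^j_j-\xi_j|\ge\frac12-\sigma'$. Then~\eqref{eq:block} is at most
$\frac14-\delta^2\le\frac12-\delta\le\sigma'$. Since $\|\xi\|\ge1$,
\[
 Q\le\sigma'+3\|\xi\|\sigma'-4\|\xi\|\sigma'\le0 .
\]

\paragraph{Part $(b)$: a bilinear function.}
Add outer variables $s_1,\dots,s_m\in[0,1]$, and impose the linear equations of
$\Sigma$ on $a$. It remains to enforce $a\in\Z^m$, the conditions $s_ga_g=1$, and
the condition $s_ga_h=a_g$ for each equation $u_g^2=u_h$ of $\Sigma$.

For each $g$, introduce inner variables $y_g\in\Z$ and $z_g\ge0$ with
$z_g\le a_g-y_g$ and $z_g\le y_g+1-a_g$. The largest feasible value of $z_g$ is
$\dz{a_g}$.

Every other condition has the form $s\,e(x)=f(x)$, where $s$ is one of the $s_g$
and $e,f$ are affine. For each of them, introduce inner variables
$\chi\in\{0,1\}$ and $w\in\R$ with $|w-s|\le2(1-\chi)$ and $|w+s|\le2\chi$. These
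constraints say that $w=(2\chi-1)s$.

Let $Q$ be the sum of all $z_g$ and all terms $w\,e(x)-(2\chi-1)f(x)$. The
instance is inner-bounded, $Y(x)\ne\emptyset$, and
\[
 V(x)=\sum_g\dz{a_g}+\sum|s\,e(x)-f(x)| .
\]
This is non-positive exactly when all the conditions hold. \qed

\section{Proof of Theorem~\ref{thm:positive}}

Scale the data to be integral. Let $\bar x\in\F$, and let $\bar y$ maximize
$Q(\bar x,\cdot)$ over $Y(\bar x)$. We construct a finite mixed-integer linear
system in $x$, $y$ and polynomially many further variables. Each inequality is
small and may be strict. The system includes $x\in X$ and $y\in Y(x)$, it has a
solution with $x=\bar x$, and in each of its solutions $y$ maximizes $Q(x,\cdot)$
over $Y(x)$. After adding $Q(x,y)\le0$, Proposition~\ref{prop:strict} gives a
small point of $\F$.

Case~1 below is the usual reformulation by optimality conditions. Case~2 follows
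the strategy of Sugishita and Carvalho~\cite{SC}, who combine test sets with
Theorem~\ref{thm:ddm} for integer linear followers.

\paragraph{Case 1: $Q$ is concave in $y$ and $r=0$.}
Let $I$ index the inner inequalities that are tight at $(\bar x,\bar y)$. Require
them to be tight, and impose $\nabla_yQ(x,y)=B_I^\top\lambda$ with $\lambda\ge0$.
These are the Karush--Kuhn--Tucker conditions. They are linear, and they imply
optimality by concavity.

\paragraph{Case 2: $Q$ is concave in $y$, and $r=k$ or $p=n$.}
We use the sign-compatible decompositions of~\cite{CGST,MSW}.

\begin{claim}
There is a small integer $\Delta$ with the following property. For every $x$, if
$y\in Y(x)$ is not a maximizer, then $Y(x)$ contains a better point at
$\ell_\infty$-distance at most $\Delta$ from $y$.
\end{claim}

\begin{cpf}
By Gaussian elimination, write the part of $Q$ that is quadratic in $y$ as
$-\sum_i\omega_i\ell_i(y)^2$, with $\omega_i>0$ and small linear forms $\ell_i$.
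Let $y+e\in Y(x)$ be better than $y$. Consider the forms $\ell_i$, the rows of
$B$ and the coordinates. Let $\mathcal K$ be the cone on which each of these is
non-negative if it is non-negative at $e$, and non-positive if it is non-positive
at $e$. This cone is generated by small integral vectors.

Write $e$ as a non-negative combination of at most $k$ generators, and split off
the integer parts of the multipliers. This gives $e=e^0+\dots+e^t$, where every
$e^j$ lies in $\mathcal K\cap(\Z^r\times\R^{k-r})$ and has norm at most a small
bound $\Delta$. Each row of $B$ satisfies $B_ie^j\le\max\{0,B_ie\}$, so
$y+e^j\in Y(x)$.

The gain $\Gamma(e)=Q(x,y+e)-Q(x,y)$ is a linear function of $e$ minus
$\sum_i\omega_i\ell_i(e)^2$. Since the signs agree,
$\ell_i(e)^2\ge\sum_j\ell_i(e^j)^2$. Hence $0<\Gamma(e)\le\sum_j\Gamma(e^j)$, and
some $e^j$ has positive gain.
\end{cpf}

If $r=k$, put $D=D'=1$. If $p=n$, apply Lemma~\ref{lem:den} with $\bar x$ and the
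integer part of $\bar y$ fixed. It allows us to assume that $\bar y$ has a small
denominator $D$. Now let $x$ be any integral vector, and let $y\in Y(x)$ be a
non-maximizer with $Dy$ integral. Maximize $Q(x,\cdot)$ over the points of $Y(x)$
within $\ell_\infty$-distance $\Delta$ of $y$. By the claim and
Lemma~\ref{lem:den}, we obtain a better point whose denominator is at most a
small number $D'$ independent of $x$ and $y$.

In both situations, let $\mathcal T$ be the finite set of vectors in
$\Z^r\times\mathbb Q^{k-r}$ with $\ell_\infty$-norm at most $\Delta$ and
denominator at most $DD'$. For $x\in X$, every non-maximizer $y\in Y(x)$ with
$Dy$ integral can be improved by a step in $\mathcal T$. For each
$e\in\mathcal T$, either $\bar y+e$ violates an inner inequality at $\bar x$, or
$Q(\bar x,\bar y+e)-Q(\bar x,\bar y)\le0$. Either statement is a small linear
inequality in $(\bar x,\bar y)$. Impose one such inequality on $(x,y)$ for each
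$e$, and require $Dy$ to be integral.

\paragraph{Case 3: $k=1$ and $Q$ is not concave in $y$.}
Then $Q$ is convex in $y$, so its maximum is attained at the least point $l$ or
the greatest point $u$ of $Y(x)$. Introduce $l,u\in Y(x)$ as variables. If $r=0$,
require a lower bound to be tight at $l$ and an upper bound to be tight at $u$.
If $r=1$, require each of $l-1$ and $u+1$ to violate an inner inequality. In both
cases choose inequalities that have this role at $\bar x$. We have
\[
 Q(x,u)-Q(x,l)=(u-l)\,\partial_yQ\bigl(x,\tfrac{l+u}2\bigr),
\]
and the last factor is affine in $(x,l,u)$. If it is non-negative at $\bar x$,
impose this and set $y=u$. Otherwise require it to be non-positive and set $y=l$.

\medskip
These cases cover $(a)$, $(b)$ and $(c)$, so $\F$ has a small point. To certify
that $\F\ne\emptyset$, guess a small $x\in X$ and a small point of $Y(x)$.
Under~$(a)$, the value $V(x)$ can be computed directly. Under~$(b)$, it can be
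computed in polynomial time by convex quadratic programming~\cite{KTK}.
Under~$(c)$, boundedness and Lemma~\ref{lem:den} show that $V(x)$ is attained at
a small point, so one universal quantifier over strings of polynomial length
suffices. \qed

\end{document}
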